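\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathbf{D}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}

\title{A computational threshold for kernel similarity learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernel similarity learning fits the distances between embedded points to observed distances, usually with the squared error. We ask whether a more robust loss can be used at polynomial cost. For ordinary kernel regression it can, since the $p$-th power of the error is convex for all $p\ge1$. We show that for distances the threshold is exactly $p=2$. For $p\ge2$, the best norm-bounded embedding can be matched in polynomial time. For $p<2$, and for losses such as Huber's, no efficient learner beats a fixed constant error, even when some embedding has arbitrarily small error and the learner may output any predictor. This holds for the linear and RBF kernels if learning parities with noise is hard, and unconditionally for statistical query learners. The proof constructs a polynomial of degree $o(k)$ whose absolute value approximates the parity of $k$ bits in $L_q$, for any $q<2$.
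\end{abstract}

\section{Introduction}

In similarity learning, we observe objects $x_1,\dots,x_m$ together with all of their distances $\D_{ij}=d(x_i,x_j)$, and we want to predict the distances between new objects. Rabadi \cite{rabadi} treats this as a regression. One chooses a norm-bounded kernel map $h$ into a Euclidean space, and pays $(\|h(x_i)-h(x_j)\|-\D_{ij})^2$ on each pair. This loss is the raw stress of multidimensional scaling \cite{kruskal}. He studies its generalization error, and remarks that the objective is convex for some hypothesis classes.

The applications proposed in \cite{rabadi} take their distances from behavioral confusions and from customers' browsing. Such data contain outliers, so it is tempting to replace the square by the absolute error \cite{heiser} or by Huber's loss. A model in which confusions decay exponentially with distance \cite{shepard} even leads to a bounded loss. For linear maps, a covering argument shows that polynomially many objects suffice with any of these losses. Our question is whether polynomial time also suffices.

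Earlier work does not decide this. When the output dimension is free, raw stress is convex in the Gram matrix \cite{deleeuw}, and so is the absolute error of \emph{squared} distances \cite{cayton}. Optimal embedding in a prescribed low dimension is NP-hard for many losses \cite{cayton}, but this does not constrain a learner that may add dimensions or output some other predictor. Hardness for such unrestricted learners is known for halfspaces \cite{daniely} and rectified linear units \cite{gkkt,dkmr}. Those problems are hard already with the squared loss, whereas ours is not. Robust phase retrieval, which is close to the case of one output dimension, has efficient algorithms under assumptions on the distribution \cite{duchi}.

We show that no loss growing like a power below two can be learned efficiently, even approximately, under standard assumptions about noisy parities (Theorem \ref{thm:hard}). In particular, consider the losses
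\[
\ell_{\alpha,p}(t,D)=|t^\alpha-D^\alpha|^p,\qquad 0<\alpha\le2,\quad p>0,
\]
where $t$ is the predicted distance and $D$ is the observed one. They can be learned efficiently if and only if $\alpha p\ge2$ (Corollary \ref{cor:threshold}). The loss $\ell_{1,2}$ of \cite{rabadi} and the loss $\ell_{2,1}$ of \cite{cayton} both lie on the boundary. The positive half is a routine extension of their convexity. The contribution is the negative half, above all for $\alpha=1$ and $1\le p<2$, where the loss is convex in the predicted distance and ordinary regression is easy.

Several of our tools are borrowed. Passing to monomial features in order to reduce from a parity problem follows \cite{daniely}. Combining duality with complex analysis to study degrees on the cube follows Eskenazis and Ivanisvili \cite{ei}. The amplification step is that of Moore and Shannon \cite{ms} and Valiant \cite{lvaliant}. Degrees are already known to behave anomalously in $L_q$ for $1<q<2$: the heat smoothing conjecture of Mendel and Naor was recently disproved in that range \cite{heat}. Lemmas \ref{lem:seed} and \ref{lem:ops} exhibit the same phenomenon, for which we claim no priority. We need an extreme form of it, namely a Boolean function close to both ends of the spectrum at once, and we prove this from scratch.

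\subsection{Preliminaries}

Let $K$ be a positive definite kernel on $\X\subset\R^N$ with feature map $\phi:\X\to\Hi$ and $K(x,x)\le r^2$. The main examples are the linear kernel $\langle x,x'\rangle$ and the RBF kernel $e^{-\|x-x'\|^2/2}$. The class $\H$ consists of the maps $h(x)=w\phi(x)$, where $w$ is a linear map into a Euclidean space of any finite dimension, with Frobenius norm at most $\Lambda$. We write $\H_1$ for the maps in $\H$ with values in $\R$.

The objects are drawn independently from an unknown distribution $\mu$, and $d:\X\times\X\to[0,\beta]$ is an unknown distance function. A \emph{predictor} is any function $g:\X\times\X\to[0,\infty)$. Its error under a loss $\ell\ge0$ is
\[
R(g)=\E_{x,x'\sim\mu}\,\ell\big(g(x,x'),d(x,x')\big).
\]
For $h\in\H$, we let $R(h)$ be the error of the predictor $\|h(x)-h(x')\|$.

A learner receives the sample, the whole matrix $\D$, the bounds $\Lambda,r,\beta\ge1$ and an accuracy $\varepsilon\in(0,1)$, and it outputs a predictor. It is \emph{efficient} if its sample size, its running time and the time to evaluate its predictor are polynomial in $N,\Lambda,r,\beta,1/\varepsilon$. Its guarantee must hold with probability at least $2/3$ for every $\mu$ and $d$. Real inputs and kernel values are available to any requested precision.

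\begin{definition}[Subquadratic loss]
A loss $\ell$ is subquadratic if there are $q\in[1,2)$ and $\kappa\in(0,1]$ such that, for each $D\in\{0,1,\sqrt2\}$:
\begin{enumerate}
\item $\ell(\cdot,D)$ is continuous and $\ell(D,D)=0$;
\item $\ell(t,D)\ge\kappa$ whenever $|t-D|\ge1/5$;
\item $\ell(t,D)=O(t^q)$ as $t\to\infty$.
\end{enumerate}
\end{definition}

Examples are $\ell_{\alpha,p}$ with $\alpha p<2$, the losses of Huber and Tukey, and $(e^{-t}-e^{-D})^2$.

We identify a function on $\{\pm1\}^k$ with its multilinear polynomial, and take norms $\|\cdot\|_q$ under the uniform probability measure. Write $\chi_T(z)=\prod_{i\in T}z_i$, and let $\chi$ be the product of all the variables. Put
\[
\Delta(k)=\big\lfloor k\,e^{-(\ln k)^{1/3}}\big\rfloor=o(k).
\]

\begin{definition}[Noisy parity]
In the noisy parity problem, one must find a set $T\subseteq\{1,\dots,n\}$ of known size $k$, with probability at least $1/2$. One is given uniform points $z\in\{\pm1\}^n$ with labels $\chi_T(z)$, each flipped independently with probability $\eta$. We say that \emph{noisy parity is hard} if for no constant $\eta\in(0,1/2)$ can it be solved in time $n^{O(\Delta(k))}$ for all sufficiently large $k$ and all $n\ge k$.
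\end{definition}

Either of two standard conjectures implies this. The first is that sparse parities need time $n^{\Omega(k)}$; see \cite{gvaliant} for algorithms. The second is that unrestricted parities need time $2^{n/(\log n)^{O(1)}}$; the algorithm of \cite{bkw} takes time $2^{O(n/\log n)}$. Indeed, by trying every $k$ and testing the candidates on fresh examples, an algorithm as in the definition would learn unrestricted parities in time $n^{O(\Delta(n))}=2^{n/(\log n)^{\omega(1)}}$.

\section{Theoretical analysis}

A distance does not reveal the sign of $h(x)-h(x')$, and we will use this freedom to hide a parity. For any $\pm1$-valued function $U$, we have $|U+U\chi|/2=\one[\chi=1]$. So we look for a $U$ such that both $U$ and $U\chi$ are close to polynomials of low degree. Fix $q\in[1,2)$.

A \emph{gadget} is a function $F:\{\pm1\}^k\to\{\pm1\}$ with $k$ even and $F(-z)=-F(z)$. It has \emph{type} $(a,b)$ with \emph{error} $\delta$ if there are real polynomials $f_-,f_+$ with $\|F-f_\pm\|_q\le\delta$, such that all monomials of $f_-$ have degree at most $ak$ and all monomials of $f_+$ have degree at least $bk$. In $L_2$, orthogonality would forbid a small error with $a<b$. Below $L_2$ it does not.

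\begin{lemma}\label{lem:seed}
There are constants $0<a_0<b_0<1$ and $c_0>0$, depending only on $q$, such that for every odd $l$ there is a gadget on $4l$ bits of type $(a_0,b_0)$ with error $e^{-c_0l}$.
\end{lemma}

\begin{proof}
For $\zeta\in\mathbb C$ and $z\in\{\pm1\}^4$, let
\[
G_\zeta(z)=\tfrac12(z_1+z_2+z_3-\zeta z_1z_2z_3).
\]
Then $G_1$ is the majority of the first three bits. The modulus of $G_\zeta$ is $|3-\zeta|/2$ with probability $1/4$, and $|1+\zeta|/2$ otherwise. These values differ unless $\operatorname{Re}\zeta=1$, and when they differ we have $\|G_\zeta\|_q<\|G_\zeta\|_2$. By compactness, there is a $\gamma\in(0,1/8)$ such that
\begin{equation}\label{eq:gap}
\ln\|G_\zeta\|_q\le\ln\|G_\zeta\|_2-27\gamma
\qquad\text{if } 1\le|\zeta|\le2 \text{ and } \operatorname{Re}\zeta\le0.
\end{equation}
Put $s=4\gamma$, so that $e^s<2$. On the circle $|\zeta|=e^s$, Hoeffding's lemma for a Bernoulli variable of mean $1/4$ gives
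\[
\ln\|G_\zeta\|_q\le\ln\|G_\zeta\|_2=\frac12\ln\frac{3+e^{2s}}4\le\frac s4+\frac{s^2}4 .
\]
Let $\nu$ be the harmonic measure on this circle seen from the interior point $1$. Its density with respect to normalized arc length is $(e^{2s}-1)/|\zeta-1|^2\ge2s/9$. The left half of the circle thus has mass at least $s/9$, and \eqref{eq:gap} yields
\begin{equation}\label{eq:mean}
\int\ln\|G_\zeta\|_q\,d\nu(\zeta)\le\frac s4+\frac{s^2}4-3\gamma s=s\Big(\frac14-2\gamma\Big).
\end{equation}

Take $l$ disjoint blocks $z^1,\dots,z^l$ of four bits, and expand
\[
\prod_{i=1}^lG_\zeta(z^i)=\sum_{j=0}^l\zeta^jF_j .
\]
Each $F_j$ is real and homogeneous of degree $l+2j$. Since $l$ is odd, $F=\sum_jF_j$ is a gadget.

Let $J=\lfloor(1/4-\gamma)l\rfloor+1$, and let $q'$ be the exponent conjugate to $q$. Consider any real function $\varphi$ with $\|\varphi\|_{q'}\le1$ that is orthogonal to $F_0,\dots,F_{J-1}$. The polynomial $Q(\zeta)=\sum_j\zeta^j\,\E[\varphi F_j]$ is divisible by $\zeta^J$. By H\"older's inequality and independence of the blocks, $|Q(\zeta)|\le\|G_\zeta\|_q^l$. As $\ln|Q(\zeta)/\zeta^J|$ is subharmonic, \eqref{eq:mean} gives
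\[
\ln|\E[\varphi F]|=\ln|Q(1)|\le ls\Big(\frac14-2\gamma\Big)-Js\le-4\gamma^2l .
\]
By duality, $F$ is within $e^{-4\gamma^2l}$ in $L_q$ of some $f_-$ in the real span of $F_0,\dots,F_{J-1}$. The degree of $f_-$ is at most $(3/2-2\gamma)l$.

Let $f_+$ be the sum of the $F_j$ with $j\ge(1/4-\gamma/2)l$. Its monomials have degree at least $(3/2-\gamma)l$. The $F_j$ are orthogonal, and $\|F_j\|_2^2=\binom lj(1/4)^j(3/4)^{l-j}$. Hoeffding's inequality therefore gives $\|F-f_+\|_q\le\|F-f_+\|_2\le e^{-\gamma^2l/4}$. The lemma follows with $a_0=3/8-\gamma/2$, $b_0=3/8-\gamma/4$ and $c_0=\gamma^2/4$.
\end{proof}

The gap between $a_0$ and $b_0$ is small, but two operations will widen it.

\begin{lemma}\label{lem:ops}
Let $F$ be a gadget on $k$ bits of type $(a,b)$ with error $\delta\le1$.
\begin{enumerate}
\item Its reflection $F\chi$ is a gadget of type $(1-b,1-a)$ with error $\delta$.
\item Let $F'$ be a gadget on $k'$ bits of type $(a',b')$ with error $\delta'\le1/k$. Then the composition $F(F'(z^1),\dots,F'(z^k))$ is a gadget on $kk'$ bits of type $(aa',bb')$ with error $\delta+4k\delta'$.
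\end{enumerate}
\end{lemma}

\begin{proof}
Multiplication by $\chi$ preserves norms and sends degree $j$ to degree $k-j$. It preserves oddness because $k$ is even. This proves the first claim.

The composition is clearly a gadget. Let $(f,f')$ be either $(f_-,f'_-)$ or $(f_+,f'_+)$. Since the blocks are disjoint, the monomials of $f(f'(z^1),\dots,f'(z^k))$ have the required degrees. Put $Y_i=F'(z^i)$ and $e_i=f'(z^i)-Y_i$. As $F'$ is odd, $Y$ is uniform on $\{\pm1\}^k$, and so $\|F(Y)-f(Y)\|_q\le\delta$. By multilinearity,
\[
f(Y+e)-f(Y)=\sum_{B\ne\emptyset}\partial_Bf(Y)\prod_{i\in B}e_i .
\]
Here $\partial_Bf$ is the average of $f\chi_B$ over the coordinates in $B$. Thus $\|\partial_Bf\|_q\le\|f\|_q\le2$, and $\partial_Bf(Y)$ depends only on blocks outside $B$. The factors of each term are therefore independent, and the sum has norm at most $2((1+\delta')^k-1)\le4k\delta'$.
\end{proof}

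\begin{theorem}\label{thm:poly}
Let $1\le q<2$. For every sufficiently large $k$, there is a real polynomial $P$ on $\{\pm1\}^k$ of degree at most $\Delta(k)$ such that
\[
\big\|\,|P|-\one[\chi=1]\,\big\|_q\le\frac1k .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:seed} provides a gadget on $k_0=O(\ln k)$ bits, with $k_0\ge8$ and error $k^{-3}$. From it we build gadgets on at most $\sqrt k$ bits by reflection and composition. By induction, such a gadget on $v$ bits has error $v^2k^{-3}$. Indeed, if $v,v'\ge8$ and $vv'\le\sqrt k$, then the hypotheses of Lemma \ref{lem:ops} hold, and $v^2+4vv'^2\le(vv')^2$. It remains to follow the types.

Choose a constant $i_1$ with $(a_0/b_0)^{i_1}\le1/32$, and let $i_2=\lceil3b_0^{-i_1}\rceil\le4b_0^{-i_1}$. Compose $i_1$ copies of the first gadget, reflect, and compose $i_2$ copies of the result. The type $(a,b)$ so obtained satisfies
\[
a=(1-b_0^{i_1})^{i_2}\le e^{-3}<\frac18,\qquad
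b=(1-a_0^{i_1})^{i_2}\ge1-i_2a_0^{i_1}\ge\frac78 .
\]

Next, take a gadget of type $(\rho,1-\rho)$, compose it with itself, reflect, and compose the result with itself. This gives, in turn, the types
\[
(\rho^2,\,1-2\rho),\qquad(2\rho,\,1-\rho^2),\qquad(4\rho^2,\,1-4\rho^2).
\]
Each such round squares $4\rho$. Starting from $\rho=1/8$, after $j$ rounds we have a gadget $F$ on $k_1=k_0^{i_1i_24^j}$ bits, of type $(\rho_j,1-\rho_j)$ with $\rho_j=2^{-2^j}/4$. Take the largest $j$ for which $k_1\le\sqrt k$. Then $2^j=\Omega(\sqrt{\ln k/\ln\ln k})$. Both $F$ and its reflection are within $k_1^2k^{-3}$ of polynomials of degree at most $\rho_jk_1$.

Divide the $k$ bits into $\lfloor k/k_1\rfloor$ blocks of size $k_1$ and fewer than $\sqrt k$ leftover bits. Let $U$ be the product of the copies of $F$ on the blocks. Then $U\chi$ is the product of their reflections and of the leftover bits. In these two products, replace each gadget by its approximation. By independence, the resulting polynomials $f$ and $f^*$ satisfy
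\[
\|U-f\|_q,\ \|U\chi-f^*\|_q\le(1+k_1^2k^{-3})^{k/k_1}-1\le2k^{-3/2}\le1/k .
\]
Their degrees are at most $\rho_jk+\sqrt k$, which is at most $\Delta(k)$ for large $k$. Since $|U+U\chi|/2=\one[\chi=1]$, we may take $P=(f+f^*)/2$.
\end{proof}

The restriction $q<2$ is necessary. If $\deg P<k/2$, then $\E[P^2\chi]=0$. Hence $P$ has the same root mean square $t$ on the two halves $\{\chi=\pm1\}$ of the cube, and
\[
\big\|\,|P|-\one[\chi=1]\,\big\|_2^2\ge\tfrac12\big((t-1)^2+t^2\big)\ge\tfrac14 .
\]
The polynomial of Theorem \ref{thm:poly} escapes this argument through rare and very large values, which a subquadratic loss hardly penalizes.

We now turn $P$ into two similarity learning problems. Let $T\subseteq\{1,\dots,n\}$ have size $k$, and let $Z\subseteq\{\pm1\}^n$ be a set of corrupted points. Define $y(z)=\one[\chi_T(z)=1]$ for $z\notin Z$, and $y(z)=\one[\chi_T(z)=-1]$ for $z\in Z$. An object is a pair $\omega=(\sigma,z)\in\{\pm1\}^{n+1}$, where $z$ is uniform and, independently, $\sigma=1$ with probability $\theta$. Put $u(\omega)=\frac{1+\sigma}2\,y(z)$.

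\begin{itemize}
\item In \emph{instance A}, $\theta=1$. We set $d(\omega,\omega')=\sqrt{u(\omega)+u(\omega')}$ for $\omega\ne\omega'$, and $d(\omega,\omega)=0$.
\item In \emph{instance B}, $\theta$ is a small constant, and $d(\omega,\omega')=|u(\omega)-u(\omega')|$.
\end{itemize}

Both distance functions are exactly Euclidean. They are realized by $\omega\mapsto u(\omega)e_\omega$, with orthonormal vectors $e_\omega$, and by $\omega\mapsto u(\omega)$.

Let $M=(n+2)^{\Delta(k)+1}$, which bounds the number of monomials in $\omega$ of degree at most $\Delta(k)+1$. For the linear kernel, we present the object $\omega$ as the vector $x$ of all these monomials, divided by $\sqrt M$. For the RBF kernel, we present it as $x=\omega/\sqrt{n+1}$. In both cases $N\le M$, and we take $r=1$, $\beta=\sqrt2$ and $\Lambda=4M$.

\begin{lemma}\label{lem:fit}
Let $\ell$ be subquadratic and $\delta>0$. There are a constant $\eta\in(0,1/200]$, and a constant $\theta>0$ for instance B, such that the following holds for all sufficiently large $k$ and all $n\ge k$. If $\Pr[z\in Z]\le10\eta$, then some $h\in\H$ has $R(h)\le\delta$ in instance A, and some $h\in\H_1$ has $R(h)\le\delta\theta$ in instance B.
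\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:poly} to the variables in $T$, with the exponent $q$ of the loss. Then $\|P\|_q\le2$, and
\[
\xi:=\big\|\,|P|-y\,\big\|_q\le1/k+(10\eta)^{1/q}.
\]
Take $h(\omega)=P(z)\,z/\sqrt n$ in instance A, and $h(\omega)=\frac{1+\sigma}2P(z)$ in instance B.

We first check the norm. Each coefficient of $P$ has modulus at most $\|P\|_1\le2$. So the coordinates of $h$ have degree at most $\Delta(k)+1$, and the squares of all their coefficients sum to at most $\|P\|_2^2\le4M$. For the linear kernel, this gives $\|w\|^2\le4M^2$. The RBF kernel has a feature map with coordinates $e^{-\|x\|^2/2}\prod_i x_i^{j_i}/\sqrt{j_i!}$, indexed by tuples of integers $j_i\ge0$. Among them are the functions $e^{-1/2}(n+1)^{-|B|/2}\chi_B(\omega)$, which gives $\|w\|^2\le4eM^2$. In both cases $\|w\|\le\Lambda$.

Write $\hat d=\|h(\omega)-h(\omega')\|$. In instance A, let $v=v(z)$ equal $y(z)$ if $P(z)\ge0$ and $-y(z)$ otherwise, so that $\|P-v\|_q=\xi$. With primes denoting values at $z'$,
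\[
\frac{\|vz-v'z'\|^2}n=y+y'-2vv'\frac{\langle z,z'\rangle}n .
\]
The square root of this expression equals $d$ if $vv'=0$ or $z=z'$. Otherwise it differs from $d=\sqrt2$ by at most $\sqrt2\,|\langle z,z'\rangle|/n$. Since $\E\langle z,z'\rangle^2=n$, the triangle inequality gives
\[
\|\hat d-d\|_q\le2\xi+\sqrt{2/n}.
\]
In instance B, we have $\hat d=d=0$ when $\sigma=\sigma'=-1$. The conditional $L_q$ norm of $\hat d-d$ is $\xi$ when exactly one of the signs is positive, and at most $2\|P\|_q+1\le5$ when both are. Hence
\[
\E|\hat d-d|^q\le2\theta\xi^q+25\theta^2 .
\]

By the continuity and growth conditions, there is a constant $C_\delta$ with $\ell(t,D)\le\delta/4+C_\delta|t-D|^q$ for all $t\ge0$ and $D\in\{0,1,\sqrt2\}$. Using also $\ell(0,0)=0$, we obtain
\begin{align*}
R(h)&\le\delta/4+C_\delta\big(2\xi+\sqrt{2/n}\big)^q&&\text{in instance A},\\
R(h)&\le\theta\big(\delta/2+2C_\delta\xi^q+25C_\delta\theta\big)&&\text{in instance B}.
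\end{align*}
For instance B, let $\theta$ be a power of $1/2$ with $25C_\delta\theta\le\delta/4$. Both claims now follow by taking $\eta$ small and $k$ large.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\ell$ be a subquadratic loss, and let $K$ be the linear or the RBF kernel. If noisy parity is hard, then:
\begin{enumerate}
\item[(a)] For no constant $\delta>0$ is there an efficient learner that achieves $R(g)\le\kappa/20$ whenever $\inf_{h\in\H}R(h)\le\delta$.
\item[(b)] For no constant $C\ge1$ is there an efficient learner that achieves
\[
R(g)\le C\inf_{h\in\H_1}R(h)+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose such a learner exists. In case (a), use instance A and apply Lemma \ref{lem:fit} with the given $\delta$. In case (b), use instance B, apply the lemma with $\delta=\kappa/(40C)$, and set $\varepsilon=\theta\kappa/40$. In either case the learner runs in time $M^{O(1)}=n^{O(\Delta(k))}$. Whenever $\Pr[z\in Z]\le10\eta$, its output satisfies
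\begin{equation}\label{eq:goal}
R(g)\le\theta\kappa/20
\end{equation}
with probability at least $2/3$.

Suppose we are given noisy parity examples with noise rate $\eta$. If a point $z$ occurs again, we reuse its first label. The examples then have exactly the law of pairs $(z,y(z))$, where $Z$ is chosen in advance by including each point independently with probability $\eta$. By Markov's inequality, $Z$ has measure at most $10\eta$ with probability at least $9/10$. Drawing the signs $\sigma$ ourselves, we can produce objects together with their values $u(\omega)$. We can therefore compute all the distances and run the learner.

Fix such a $Z$ and a predictor $g$ satisfying \eqref{eq:goal}. The second condition on the loss gives
\[
\Pr\big[\,|g(\omega,\omega')-d(\omega,\omega')|\ge1/5\ \big|\ \sigma=1\,\big]\le1/20 .
\]
To guess $y(z)$ at a point $z$ of our choice, put $\omega=(1,z)$ and draw a fresh object $\omega'$ with its value $u(\omega')$. If $z\ne z'$, the two possible values of $y(z)$ give two values of $d(\omega,\omega')$ that differ by at least $\sqrt2-1>2/5$. We choose the one nearer to $g(\omega,\omega')$. For uniform $z$, the resulting guess for $\chi_T(z)$ is wrong with probability at most $1/20+2^{-n}+10\eta\le1/8$.

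An index $i$ belongs to $T$ exactly when flipping $z_i$ changes $\chi_T(z)$. Guessing at a uniform $z$ and at this neighbor decides the matter correctly with probability at least $3/4$. A majority over $O(\log n)$ independent trials for each $i$ recovers $T$ with probability at least $9/10$. The whole procedure takes time $n^{O(\Delta(k))}$ and succeeds with probability at least $\frac9{10}\cdot\frac23\cdot\frac9{10}>\frac12$, a contradiction.
\end{proof}

Part (a) excludes every guarantee that tends to zero with the optimal error, uniformly in the other parameters. Part (b) shows that it does not help to compete only with embeddings into a line, even when all the distances are $0$ or $1$.

The same construction gives a lower bound with no assumption. A \emph{statistical query} learner has no sample. Instead, it asks for expectations of functions $\psi(x,x',d(x,x'))\in[-1,1]$, and receives answers with error at most a tolerance $\tau$. Gradient methods on the population error are of this kind. We adapt the standard argument for parities \cite{bfj}.

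\begin{corollary}\label{cor:sq}
Unconditionally, no statistical query learner achieves either guarantee in Theorem \ref{thm:hard} with polynomially many queries and inverse polynomial tolerance.
\end{corollary}

\begin{proof}
Use the same instances with $Z=\emptyset$ and $n=2k$. There are at least $2^k$ choices of $T$, while $M=2^{o(k)}$. Every query can be written as
\[
\psi=\psi_0+\psi_1\chi_T(z)+\psi_2\chi_T(z')+\psi_3\chi_T(z)\chi_T(z'),
\]
where the $\psi_i$ are functions of $(\omega,\omega')$ that are bounded by $1$ and do not depend on $T$. Each of the three families of characters is orthonormal as $T$ varies. By Bessel's inequality, $|\E\psi-\E\psi_0|>\tau$ for at most $27/\tau^2$ sets $T$.

Fix the learner's random bits, and answer each of its $L$ queries by $\E\psi_0$. These answers are valid for all but $27L/\tau^2$ sets, and they lead to a predictor $g$ that does not depend on $T$. Now consider $\psi=\one[\,|g-d|\ge1/5\,]$. Its term $\psi_0$ is its average over the four values of the two parities, so $\psi_0\ge1/2$ when $\sigma=1$ and $z\ne z'$. Thus $\E\psi_0\ge\theta/4$. The same count with tolerance $\theta/8$ shows that $R(g)\ge\kappa\,\E\psi\ge\theta\kappa/8$ for all but $1728/\theta^2$ sets.

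Let the oracle answer $\E\psi_0$ whenever this is valid. For a uniformly random $T$, the learner then achieves \eqref{eq:goal} with probability at most $(27L/\tau^2+1728/\theta^2)2^{-k}$. This tends to zero if $L$ and $1/\tau$ are polynomial in $M$.
\end{proof}

Finally, we match these lower bounds with an algorithm.

\begin{corollary}\label{cor:threshold}
Fix $0<\alpha\le2$ and $p>0$, and use the loss $\ell_{\alpha,p}$. If $\alpha p\ge2$, then for every kernel an efficient learner outputs an $h\in\H$ with $R(h)\le\inf_{h'\in\H}R(h')+\varepsilon$. If $\alpha p<2$, then the lower bounds of Theorem \ref{thm:hard} and Corollary \ref{cor:sq} apply.
\end{corollary}

\begin{proof}
If $\alpha p<2$, the loss is subquadratic with $q=\max\{1,\alpha p\}$. Suppose that $\alpha p\ge2$, so that $p\ge1$, and put $a=\alpha/2\le1$. Away from $s=0$ and $s=D^2$, the continuous function $s\mapsto|s^a-D^\alpha|^{1/a}$ has derivative $\operatorname{sgn}(v)|v|^{1/a-1}$, where $v=1-D^\alpha s^{-a}$. This derivative is nondecreasing, so the function is convex. Raising it to the power $ap\ge1$ shows that $s\mapsto\ell_{\alpha,p}(\sqrt s,D)$ is convex.

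Let $B=1+\max\{2\Lambda r,\beta\}$, $L=pB^{2p}$ and $\lambda=(\varepsilon/(4L))^{1/a}$. On $[0,4\Lambda^2r^2]$, the convex function $f_D(s)=\ell_{\alpha,p}(\sqrt{s+\lambda},D)$ is $(L/\lambda)$-Lipschitz. It differs from $\ell_{\alpha,p}(\sqrt s,D)$ by at most $L\lambda^a=\varepsilon/4$. With $A=w^*w$ and $\Phi=\phi(x)-\phi(x')$, it therefore suffices to solve
\[
\min\big\{\E f_{d(x,x')}(\langle\Phi,A\Phi\rangle)\ :\ A\succeq0,\ \operatorname{tr}A\le\Lambda^2\big\}
\]
to within $\varepsilon/2$.

Each of $m/2$ disjoint pairs of sample points gives an independent stochastic subgradient, of Frobenius norm at most $4r^2L/\lambda$. Every feasible $A$ has Frobenius norm at most $\Lambda^2$. Projected stochastic subgradient descent from zero, with averaging, has expected excess value at most the product of these two bounds divided by the square root of the number of steps \cite[Chapter 14]{ssbd}. By Markov's inequality, $m/2\ge(6B^2L/(\lambda\varepsilon))^2$ steps suffice with probability $2/3$.

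Each subgradient is a multiple of $\Phi\otimes\Phi$, and each projection shifts and truncates eigenvalues. So all iterates are supported on the span of the sample features, and can be computed from the kernel matrix in polynomial time. We output $w=A^{1/2}$ for the averaged iterate $A$.
\end{proof}

\section{Conclusion}

We asked whether kernel similarity learning can use a loss more robust than the squared error. Among the losses $|t-D|^p$, and assuming that noisy parity is hard, efficient learning is possible exactly when $p\ge2$, although ordinary kernel regression is tractable for all $p\ge1$. The difference comes from the sign that a distance discards. Below $L_2$, the absolute value of a low-degree polynomial can approximate a parity.

Our lower bounds are superpolynomial rather than exponential, and they concern learners that must handle every distribution. They leave room for robust methods on well-behaved data. They also leave open losses whose growth lies between all smaller powers and the square, such as $t^2/\log t$.

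\end{document}
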